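# Learning Asymmetric Cascades When One Class Is a Log-Concave Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

*A detector cascade is trained by minimizing an asymmetric combination of the False Reject Rate (FRR) and the False Accept Rate (FAR). We ask whether a learner can match the best cascade of k linear layers in dimension d. We give quasi-polynomial time algorithms that need an assumption on only one of the two classes. That class must be dominated by an unknown mixture of polynomially many log-concave distributions, none more than polynomially thinner than the class itself. The other class is arbitrary. If some linear cascade misses no object, we match its FAR up to ε with FRR at most ε. In general the competing cascade is charged the sum of the FRRs of its layers, times 1+η (for any fixed η > 0) when the assumption is on the objects, or times O(log(1/ε)) when it is on the background. In particular, intersections of polynomially many halfspaces are learnable in quasi-polynomial time under such mixtures. The learned layers are piecewise polynomial, and the exponent in the running time is large.*

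## 1 Introduction

The cascade of Viola and Jones [26] made real-time object detection possible. Each layer passes nearly all objects and discards part of the background, so the two kinds of error receive unequal costs [25]. Hou, Liu and Tan [12] normalized this asymmetric error, observed that minimizing it bounds the FRR, and let the asymmetric factor vary during training. Their analysis bounds the training error of one layer in terms of the weak classifiers selected. It does not say whether layer-by-layer training finds a good cascade when one exists.

Some assumption is needed. A cascade of linear layers is an intersection of halfspaces, and these are cryptographically hard to learn under arbitrary distributions [17]. Positive results are known for one Gaussian [16], for data that are smooth relative to a Gaussian reference [6], and for one log-concave distribution with few halfspaces [7, 24]. For polynomially many halfspaces and general distributions with a margin, Patel and Vempala [23] obtain time $2^{\tilde O(\sqrt d)}$.

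A single Gaussian or log-concave distribution is a poor model for detection. Objects appear in several poses, and background patches are commonly modeled by large Gaussian mixtures [27]. The background that survives a few nonlinear layers is, in addition, an irregular subset of such a mixture. Estimating the mixture first is not a solution, because statistical query algorithms need time exponential in the number of components to do so [8].

In this paper we handle mixtures, and all their bounded reweightings, without estimating them. From samples of one class we build a list of cells. For any fixed linear function, some of these cells partition the space so that, on almost all of the data, the function is nearly constant or nearly Gaussian within its cell. Asymmetric learning then reduces to a linear program.

Several ingredients come from earlier work. The link between Appell polynomials and the Poincaré inequality is used in clustering [18, 19], and Appell and cumulant bounds appear in recent work on the KLS conjecture [1, 2]. We also use random tensor contraction [21], Cheeger's sweep [4], splitting data by polynomial tests [9], sandwiching polynomials with conditioning until regularity [5], and learning by one-sided approximation [13, 14]. The main new step is a peeling procedure for mixtures. It either reveals information about the hidden component, or leaves a distribution whose non-Gaussian directions can be guessed.

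Section 2 gives the definitions, algorithms and theorems. Section 3 compares them with earlier results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Asymmetric Learning of Cascades

### 2.1 Asymmetric Error and Covered Distributions

Let $P$ and $Q$ be the distributions of positives and negatives on $\mathbb R^d$. The learner can sample from both. For costs $a,b>0$ with $a+b=1$, the asymmetric error of a classifier $H$ is

$$\mathcal E(H)=a\,FRR+b\,FAR=a\,P(H\text{ rejects})+b\,Q(H\text{ accepts}).$$

With class priors absorbed into the costs, the normalized error of [12] is a fixed multiple of $\mathcal E$.

A *linear cascade* consists of affine functions $s_1,\dots,s_k$. It accepts the set $\Omega=\{x: s_j(x)\le0\text{ for all }j\}$. We put

$$\alpha=\sum_{j=1}^kP(s_j>0),\qquad \beta=Q(\Omega).$$

Thus $\beta$ is its FAR. The number $\alpha$ lies between its FRR and $k$ times its FRR.

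**Definition.** A distribution $P$ is *$M$-covered* if there are log-concave probability distributions $\mu_1,\dots,\mu_M$ with densities, repetitions allowed, such that

$$P\le\mu_1+\dots+\mu_M,\qquad \mathrm{Cov}\,\mu_i\succeq \mathrm{Cov}\,P/M\quad\text{for all }i.$$

The learner knows $M$ but not the $\mu_i$. Any mixture of at most $M$ log-concave distributions that meets the covariance condition is $M$-covered. No separation between components and no lower bound on their weights is required.

If $P$ is $M$-covered and a distribution $P'$ satisfies $P'\le BP$ for an integer $B$, then $\mathrm{Cov}\,P'\preceq B\,\mathrm{Cov}\,P$. Hence $P'$ is $BM$-covered. So the assumption survives conditioning on arbitrary earlier layers, which is what cascade training needs.

### 2.2 Asymmetric Learning Algorithm

Let $\epsilon,\delta,\eta\in(0,1/2)$. Let $L$ be the least even integer above $C_0(\ln(dkM/\epsilon\delta)+1/\eta)$, where $C_0$ is a large absolute constant. Put

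$$N=L^{10},\qquad K=N^2,\qquad W=e^{4NL},\qquad D=N^{204}.$$

We write $|\cdot|$ for the Euclidean norm of vectors and tensors. For a distribution $\pi$ of bounded support, define its symmetric Appell tensors $\mathcal A_j$ and its *spread* $\Delta(\pi)$ by

$$\frac{e^{\theta\cdot x}}{\mathbb E_\pi e^{\theta\cdot x}}=\sum_{j\ge0}\langle\mathcal A_j(x),\theta^{\otimes j}\rangle,\qquad 
\Delta(\pi)=\max_{1\le j\le N}\ \max_{|Z|=1}\|\langle\mathcal A_j,Z\rangle\|_{L_2(\pi)}^{1/j}.\tag{1}$$

A *candidate* for $\pi$ is a random unit vector drawn as follows. Choose $n\in\{3,\dots,N\}$ uniformly. Join $L$ copies of the $n$-th cumulant tensor of $\pi$ in a chain, contracting one index between neighbors. Fill all slots except a uniformly chosen one with independent standard Gaussian vectors, and normalize the result. If the result is zero, take any unit vector.

The algorithm is shown in Figure 1. There $\hat P$ denotes the empirical distribution of the covered class, and a cell $C$ is *light* if $\hat P(C)<W^{-D}e^{-L}$.

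---

**Algorithm: Asymmetric Layer**

**Input:** costs $a,b$, and $\exp(N^{C_1})$ samples from each class, for a large constant $C_1$.

**Initialize:** one cell, $\mathbb R^d$, of depth 0.

For each cell $C$ that is not light and has depth less than $D$:

1. Let $\pi_0=\hat P(\cdot\mid C)$. Use coordinates in which $\pi_0$ has mean 0 and covariance $I$. Put $S=C\cap\{|x|\le e^L\}$.
2. Put $\pi=\pi_0(\cdot\mid S)$ and draw $\exp(N^{153})$ candidates for $\pi$. If $\pi_0(S)<3/4$ or $\Delta(\pi)\le N^{23}$, go to step 4.
3. If a candidate $v$ has $\|v\cdot x\|_{L_N(\pi)}\ge2N^3$, remove from $S$ the heavier of the tails $\{\pm v\cdot x>N^3\}$. Otherwise remove $\{q>0\}$, where $q$ is the polynomial of Lemma 3. Return to step 2.
4. Add as children of $C$ the parts of all the following partitions.
   - The *peeling partition* consists of the removed pieces, the final $S$, and the *outer part* $C\cap\{|x|>e^L\}$.
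   - For each candidate $v$ drawn, the *slab partition* cuts $C$ wherever $v\cdot x$ is a multiple of $N^{-201}$ in $[-\lceil e^L\rceil,\lceil e^L\rceil]$. Its two end parts are also called outer.

**Output:** Among linear combinations $G$ of the weak classifiers $1_C(x)\cdot(\text{monomial of degree}\le N)$, minimize the empirical value of

$$a\,\mathbb E_P\max(G,0)+b\,\mathbb E_Q\max(1-G,0).\tag{2}$$

Reject $x$ when $G(x)>\theta$, where $\theta$ minimizes the empirical asymmetric error.

---

**Figure 1. Learning one asymmetric layer.**

Running time is counted in real arithmetic with Gaussian random numbers. Eigenvalue problems and linear programs are charged polynomial time in their size. Below, $c$ is an absolute constant.

**Theorem 1** *Let $P$ be $M$-covered and $Q$ arbitrary. The algorithm of Figure 1 uses time and samples $\exp\big(O(\ln(dkM/\epsilon\delta)+1/\eta)^c\big)$. With probability at least $1-\delta$,*

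$$\mathcal E(H)\le\inf\big[(1+\eta)\,a\alpha+b\beta\big]+\epsilon,$$

*where the infimum is over linear cascades with $k$ layers.*

The theorem rests on the following property of the weak classifiers, which are built without looking at the other class.

**Proposition** *Fix affine functions $s_1,\dots,s_k$, and let the cells be built from an $M$-covered class. With probability at least $1-e^{-L/2}$, for each $j$ there are linear combinations $G_j^\pm$ of the weak classifiers such that*

$$G_j^-\le1[s_j>0]\le G_j^+\ \text{ on all of }\mathbb R^d,\qquad 
\mathbb E_{\hat P}(G_j^+-G_j^-)\le\frac{\hat P(s_j>0)}{L}+e^{-L/2}.$$

### 2.3 Cascade with Variable Asymmetric Factor

Now let the background be covered and the objects arbitrary. If $\min(a,b)\le\epsilon$, a constant classifier has error at most $\epsilon$. Otherwise put

$$T=\lceil\log_2(4/\epsilon)\rceil,\qquad \tau=\frac{\epsilon}{48kT},\qquad\lambda_t=2^{t-T}\,\frac ba\quad(t=0,\dots,T).$$

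Let $R$ be the set accepted by the layers built so far. In phase $t$, the *gain* of a new layer that rejects a set $A$ is $\lambda_tQ(R\cap A)-P(A)$.

We run Figure 1 on $P$ and $Q(\cdot\mid R)$, with $\eta=1/4$ and costs in the ratio $1:\lambda_tQ(R)$. We then estimate the gain of the new layer to within $\tau$. If the estimate is at least $2\tau$, we keep the layer and repeat. Otherwise we discard it and start the next phase. Training stops early if an estimate of $Q(R)$, accurate to $\epsilon/16$, falls below $\epsilon/8$.

The asymmetric factor $1/\lambda_t$ therefore starts very large and is halved until it reaches $a/b$.

**Theorem 2** *Let $Q$ be $M$-covered and $P$ arbitrary. This procedure uses time and samples $\exp\big(O(\ln(dkM/\epsilon\delta))^c\big)$. With probability at least $1-\delta$, its cascade $H$ satisfies*

$$\mathcal E(H)\le\inf\big[(4\log_2(1/\epsilon)+14)\,a\alpha+b\beta\big]+\epsilon,$$

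*where the infimum is over linear cascades with $k$ layers.*

**Corollary** *The following can be done in time $\exp\big(O(\ln(dkM/\epsilon\delta))^c\big)$, with probability at least $1-\delta$.*

1. *Suppose a specified one of $P,Q$ is $M$-covered, and some linear cascade with $k$ layers has $FRR=0$ and $FAR=\beta$. Then one can learn a detector with $FRR\le\epsilon$ and $FAR\le\beta+\epsilon$.*
2. *Intersections of $k$ halfspaces can be improperly PAC learned to error $\epsilon$ under every $M$-covered distribution.*

## 3 Comparisons

Table 1 lists the closest results. We know of no earlier bound below $2^{\tilde O(\sqrt d)}$ for polynomially many halfspaces under mixtures of polynomially many Gaussians with unknown, unequal covariances.

| Method | Assumption on the data | Time for $k$ halfspaces |
|---|---|---|
| Klivans–O'Donnell–Servedio [16] | one Gaussian | $d^{\,\mathrm{poly}(1/\epsilon)\log k}$ |
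| Vempala [24] | one log-concave distribution, halfspaces through the origin | exponential in $k$ |
| Diakonikolas–Kane–Ma [7] | one log-concave distribution, noisy labels | quasi-polynomial for fixed $k$ |
| Diakonikolas *et al.* [6] | smooth relative to a Gaussian reference | $d^{O(\log(k/\epsilon))}$ |
| Patel–Vempala [23] | inverse polynomial soft margin | $2^{\tilde O(\sqrt d)}$ for polynomial $k$, $1/\epsilon$ |
| This paper | one class $M$-covered, the other arbitrary | $\exp(\mathrm{polylog}(dkM/\epsilon))$ |

**Table 1. Running times for learning intersections of halfspaces.**

These results are not all subsumed by ours. The bound of [6] is much smaller in its setting. The method of [23] needs no mixture structure and outputs linear layers.

## 4 Conclusions

A detector that competes with every linear cascade, in the sense of Theorems 1 and 2, can be learned in quasi-polynomial time when one class is covered. For a covered background, it suffices to minimize the asymmetric error layer by layer while lowering the asymmetric factor.

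The result has three limits. The exponent $c$, which we have not optimized, is in the thousands, so the algorithms are not practical. The learned layers are nonlinear and have quasi-polynomial size. Finally, the competing cascade is charged $\alpha$ and not its true FRR. Whether that last restriction can be removed is left open here.

## Appendix

We use the following published facts.

- **(F1)** Log-concavity is preserved by linear maps and by restriction to convex sets. A log-concave density on the line with standard deviation $\sigma$ is at most $1/\sigma$ [20].
- **(F2)** If a log-concave probability measure gives $\{|v\cdot x|>10\}$ mass below $1/4$, it gives $\{|v\cdot x|>t\}$ mass at most $3^{-t/20}$ for $t\ge10$ [3].
- **(F3)** If $\mu$ is a log-concave probability measure with covariance at most $\sigma^2I$, and $A,B$ are at distance at least $t$, then $\mu(A)\mu(B)\le4\exp(-c_0t/(\sigma\sqrt{\ln2d}))$ for an absolute $c_0>0$. This combines Klartag's Poincaré inequality [15] with [11].
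- **(F4)** A polynomial $f$ of degree at most $m$ in Gaussian variables has $\mathbb Ef^4\le9^m(\mathbb Ef^2)^2$ [22].
- **(F5)** Sets described by $t$ real parameters and tested with $t$ arithmetic operations and comparisons have VC dimension $O(t^2)$ [10]. So $\mathrm{poly}(t,1/\nu,\ln(1/\delta))$ samples estimate all their probabilities to within $\nu$.

All inequalities below use that $L$ is large and that $d,k,M\le e^{L/C_0}$.

### A.1 Guessing directions and finding cuts

**Lemma 1** *Let $\mathcal T\neq0$ be a tensor of order $m\ge2$ and $u$ a unit vector with $|\mathcal T(u,\dots,u)|\ge\rho^m|\mathcal T|$, where $0<\rho\le1$. Then there is a slot such that filling the other slots with independent standard Gaussians gives a vector $v$ with $|v\cdot u|>\rho|v|/2$, with probability at least $e^{-9m/\rho^2}$.*

*Proof.* Take $|\mathcal T|=1$ and $\lambda=2/\rho$. Let $b_i$ be the second moment of $\mathcal T(g_1,\dots,g_m)$ when the first $i$ Gaussians are shifted by $\lambda u$. Then $b_0=1$ and $b_m\ge(\lambda\rho)^{2m}=4^m$. So $b_{i+1}\ge4b_i$ for some $i$.

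Leave slot $i+1$ free and shift the first $i$ Gaussians. Then $b_i=\mathbb E|v|^2$ and $b_{i+1}=b_i+\lambda^2\mathbb E(v\cdot u)^2$. Hence $\mathbb E(v\cdot u)^2\ge\frac34\rho^2\mathbb E|v|^2$.

The desired event therefore carries at least $2/3$ of $\mathbb E(v\cdot u)^2$. By Cauchy–Schwarz and (F4), its probability under the shift is at least $9^{-m}$. The likelihood ratio of the shift has second moment $e^{i\lambda^2}$. By Cauchy–Schwarz again, the unshifted probability is at least $81^{-m}e^{-4m/\rho^2}$. ∎

**Lemma 2** *Let $\Delta=\Delta(\pi)>0$ and $0<\rho\le1/16$. Suppose a unit vector $u$ has a cumulant $|\kappa_n(u\cdot x)|\ge(n-1)!\,(\rho\Delta)^n$ for some $3\le n\le N$. Then a candidate satisfies $|v\cdot u|\ge\rho^4$ with probability at least $\exp(-N^2\rho^{-6})$.*

*Proof.* Let $\mathcal T=\kappa_n/((n-1)!\Delta^n)$. Expanding $\nabla_\theta\ln\mathbb Ee^{\theta\cdot x}$ by (1) gives

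$$\kappa_n(y,\cdot,\dots,\cdot)/(n-1)!=\mathbb E\big[\langle\mathcal A_1,y\rangle\,\mathcal A_{n-1}\big].$$

By Cauchy–Schwarz, $|\mathcal T(y,\cdot,\dots,\cdot)|\le|y|$ for every $y$. Hence $|\mathcal T|\le\sqrt d$, and attaching another copy of $\mathcal T$ to a chain does not increase its norm.

The chain of $L$ copies has order $m=L(n-2)+2$, with $nL/3\le m\le NL$. Its value at $u$ is $u^\top B^Lu$, where $B=\mathcal T(\cdot,u,\dots,u,\cdot)$ is a symmetric matrix. Since $L$ is even,

$$u^\top B^Lu\ge(u^\top Bu)^L\ge\rho^{nL}\ge\sqrt d\,(\rho/2)^{3m}.$$

Apply Lemma 1 with $(\rho/2)^3$. The right order and slot are chosen with probability at least $1/(Nm)$. ∎

**Lemma 3** *Let $\pi$ be finitely supported in $\{|x|\le e^L\}$, with spread $\Delta\ge1$. Then $\Delta\le2e^L$. One can compute a polynomial $q$ of degree at most $N$, and a set $O\subseteq\{q>0\}$ defined by two polynomial inequalities of degree at most $2N$, such that*

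$$10e^{-3NL}\le\pi(q>0)\le\tfrac12,\qquad \pi(O)\ge0.9\,\pi(q>0),\qquad\mathrm{dist}(O,\{q\le0\})\ge\Delta/100.$$

*Proof.* For $j\ge1$ and symmetric $Z$ with slices $Z_i$, (1) gives $\mathbb E\mathcal A_j=0$ and $\partial_i\langle\mathcal A_j,Z\rangle=\langle\mathcal A_{j-1},Z_i\rangle$. By induction, $|\langle\mathcal A_j,Z\rangle|\le(2e^L)^j|Z|$ on the ball. So $\Delta\le2e^L$.

Let $p=\langle\mathcal A_j,Z\rangle$ attain the maximum in (1); finding it is an eigenvalue problem. Then $\mathrm{Var}\,p=\Delta^{2j}$ and $\mathbb E|\nabla^mp|^2\le\Delta^{2(j-m)}$. Define $\omega\ge0$ by

$$\omega(x)^2=\sum_{m=1}^j(\Delta/50)^{2m}|\nabla^mp(x)|^2.$$

Then $\|\omega\|_2\le\Delta^j/49$. By Taylor's formula, $|p(x+y)-p(x)|\le\omega(x)$ whenever $|y|\le\Delta/100$.

Let $p_0$ be a median of $p$. For a suitable sign, $f=(\pm(p-p_0))_+$ has $\mathbb Ef^2\ge\Delta^{2j}/2$. Also $f\le F:=2(2e^L)^N$. We have

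$$\int_0^F2\theta\big[\pi(\theta<f\le\theta+\omega)+e^{-3NL}\big]d\theta\le2\mathbb Ef\omega+e^{-3NL}F^2<\frac{\mathbb Ef^2}{10}=\int_0^F2\theta\,\frac{\pi(f>\theta)}{10}\,d\theta.$$

So for some $\theta>0$, found by a sweep, the bracket is at most $\pi(f>\theta)/10$. Take $q=\pm(p-p_0)-\theta$ and $O=\{q>0,\ q^2>\omega^2\}$. ∎

### A.2 Sampling

In A.2–A.5, $P$ denotes the covered class. Write $P=\sum_iP_i$ with $P_i\le\mu_i$. Accordingly each sample point has a hidden *source* $i$, and $\hat P=\sum_i\hat P_i$.

A tail removed in step 3 has $\pi$-mass at least $e^{-NL}/2$, because $|v\cdot x|\le e^L$. It has $\pi$-mass at most $1/2$ by Chebyshev's inequality. Together with Lemma 3, this shows that every removed piece has $\pi_0$-mass at least $e^{-3NL}$ and is at most half of $S$. So each partition has at most $W$ parts, and there are at most $\exp(N^{359})$ cells, whatever the sample size.

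With probability at least $1-e^{-L/2}$, the following three statements hold. We assume them from now on.

- **(S1)** For every $i$ and every intersection $A$ of at most $W^2$ polynomial inequalities of degree at most $2N$, we have $\hat P_i(A)\le\mu_i(A)+W^{-D}e^{-L-K}$.
- **(S2)** $\mathrm{Cov}\,\hat P\preceq e^L\,\mathrm{Cov}\,P$.
- **(S3)** In each draw of step 2, consider one fixed unit maximizer of $\|u\cdot x\|_{L_N(\pi)}$ with $\rho=N^{-4}$, and the unit normals of $s_1,\dots,s_k$ with $\rho=N^{-25}$. For each of these that meets the hypothesis of Lemma 2, some candidate meets its conclusion.

Statement (S1) follows from (F5). Statement (S2) is Markov's inequality for $\mathrm{tr}((\mathrm{Cov}\,P)^{-1}\mathrm{Cov}\,\hat P)$. Each requirement in (S3) fails with conditional probability at most $\exp(-e^N)$, so a union bound applies. The samples are almost surely in general position, so the coordinates of step 1 exist.

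Give each cell $C$ a convex *envelope* $\bar C\supseteq C$. The root has envelope $\mathbb R^d$. A slab child has its parent's envelope intersected with the slab. A peeling child keeps its parent's envelope. For a cell with $\hat P(C)>0$, put

$$\pi_i=\hat P_i|_C/\hat P(C),\qquad \nu_i=\mu_i|_{\bar C}/\hat P(C),$$

with total masses $p_i$ and $m_i$. The measures $\nu_i$ are log-concave. If $C$ is not light, (S1) gives

$$\pi_i(A)\le\nu_i(A)+e^{-K}\tag{3}$$

for all sets $A$ used below.

Let $h(C)=-\sum_ip_i\ln p_i$ be the entropy of the source. Call source $i$ *wide along $v$* if $m_i\ge e^{-K}$ and $\nu_i(|v\cdot x|>10)\ge m_i/4$.

### A.3 Peeling reveals the source

**Lemma 4** *Let $C$ be a cell processed by the algorithm, with $\sum_im_i\le e^K$. Suppose that along each candidate drawn in $C$, the wide sources have total weight $\sum p_i\le1/10$. If peeling ends with $\pi_0(S)<3/4$, then the peeling partition lowers the mean of $h$ by at least $1/50$.*

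*Proof.* For a set $J$ of sources write $\pi_J=\sum_{i\in J}\pi_i$. Call a piece $A$ removed from $S$ *informative* if some $J$ has

$$\pi_J(A)\ge\tfrac34\pi_0(A),\qquad\pi_J(S\setminus A)\le\tfrac1{10}.$$

We know that $\pi_0(S\setminus A)\ge\pi_0(S)/2\ge3/8$. So the probabilities of $J$ given $A$ and given $S$ differ by at least $0.24$. By Pinsker's inequality, removing an informative piece lowers the mean entropy by at least $\pi_0(A)/10$. No split raises it.

*Tails.* For a tail $A$ along $v$, let $J$ be the sources wide along $v$. Every other source has $\nu_i(v\cdot x>N^3)\le e^{-K}$, and likewise for $-v$, either because $m_i<e^{-K}$ or by (F2). By (3), these sources contribute at most $2Me^{-K}\le\pi_0(A)/4$. So every tail is informative.

*Polynomial pieces.* Suppose step 3 uses Lemma 3 at spread $\Delta>N^{23}$. We claim that

$$\|u\cdot x\|_{L_N(\pi)}\le N^{-3}\Delta\quad\text{for every unit }u.\tag{4}$$

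If a variable $Y$ has $|\kappa_n|\le(n-1)!\,y^n$ for all $n\le N$, then comparison with the series of $1/(1-yz)$ gives $\mathbb EY^N\le N!\,y^N$. So if the maximizer $u$ violates (4), some cumulant of $u\cdot x$ exceeds $(n-1)!(N^{-4}\Delta)^n$ in absolute value. Its order is at least 3, since $\mathbb E_\pi(u\cdot x)^2\le4/3$.

By (S3), some candidate then has $|v\cdot u|\ge N^{-16}$. At the maximizer, the norm $y\mapsto\|y\cdot x\|_N$ has subgradient $\|u\cdot x\|_N\,u$. Hence $\|v\cdot x\|_N\ge N^{-19}\Delta>2N^3$, and a tail would have been removed. This proves (4).

Let $r$ be the power of two in $[3N^{-3}\Delta,6N^{-3}\Delta)$. By (4),

$$\pi_0(S\cap\{|u\cdot x|>r\})\le e^{-N}\quad\text{for every unit }u.\tag{5}$$

At most $2L$ values of $r$ occur. When a value first occurs, construct a convex set $B_{i,r}$ for each source as follows. Start from $B=\mathbb R^d$. While $\nu_i(B)\ge e^{-K}$ and the normalized measure $\nu_i|_B$ has standard deviation at least $4r$ along some unit $u$, intersect $B$ with $\{|u\cdot x|\le r\}$. By (F1), each step at least halves $\nu_i(B)$. So there are at most $4K$ steps.

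Mark every sample point of the current $S$ that has source $i$ and lies outside $B_{i,r}$. By (5), the total mass ever marked is at most $8LMKe^{-N}\le e^{-N/2}$.

Now take a piece $A=S\cap\{q>0\}$ of which at most a tenth is marked, with its set $O$ and its value $r$. Put

$$J=\{i:\nu_i(B_{i,r}\cap O)\ge e^{-K}\}.$$

By Lemma 3 and (3), $\pi_J(A)\ge0.8\,\pi_0(A)-2Me^{-K}\ge\frac34\pi_0(A)$.

For $i\in J$, the construction ended with all standard deviations below $4r$. So (F3) gives

$$\nu_i(B_{i,r}\cap\{q\le0\})\le4e^{3K}\exp\!\big(-c_0N^3/(2400\sqrt L)\big)\le e^{-K}.$$

Hence $\pi_J(S\setminus A)\le e^{-N/2}+2Me^{-K}\le1/10$, and $A$ is informative.

The informative pieces therefore have total mass at least $1/4-de^{-2L}-10e^{-N/2}\ge1/5$. ∎

### A.4 The partition

Fix a nonconstant $s\in\{s_1,\dots,s_k\}$, scaled to have variance 1 under $\hat P$. Let $\sigma_C^2$ be its variance under $\hat P(\cdot\mid C)$. Call $C$ *thin* if $\sigma_C\le e^{-3L}$. Call $C$ *Gaussian-like* if $s$, standardized under $\hat P(\cdot\mid C)$, satisfies

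$$|\kappa_n|\le(n-1)!\,N^{-n}\qquad(3\le n\le N).\tag{6}$$

**Lemma 5** *Some cells of the algorithm partition $\mathbb R^d$ so that those which are neither thin nor Gaussian-like have total $\hat P$-mass at most $6e^{-L}$.*

*Proof.* We grow a tree by choosing one of the available partitions at each cell. Let $g(C)$ count the peeling partitions above $C$. A cell is *finished* if it is thin or is the set $S$ of Case 4 below. Any other cell is *dropped* at the first of these conditions that applies:

- (i) it is an outer part;
- (ii) it is light;
- (iii) $\sigma_C^2>e^L$;
- (iv) $\sum_im_i>e^K$;
- (v) $g(C)=L^3$;
- (vi) its depth is $D$.

Besides $h$, we use the potentials

$$V(C)=\ln(1+e^{6L}\sigma_C^2),\qquad U(C)=\sum_ip_i\ln\frac{m_i+e^{-K}}{p_i}.$$

By concavity, no partition raises the mean of $h$ or of $V$. For a slab partition, let $\mathbf a,\mathbf b_i,\mathbf q_i$ be the laws of the slab under $\pi_0$, $\pi_i$ and $\nu_i+e^{-K}\pi_0$, each normalized. Direct substitution shows that the means of $h$ and $U$ fall by

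$$\sum_ip_i\,\mathrm{KL}(\mathbf b_i\|\mathbf a)\quad\text{and}\quad\s_ip_i\,\mathrm{KL}(\mathbf b_i\|\mathbf q_i)\tag{7}$$

respectively, where $\s_i$ is again the sum over sources.

Put $\Phi_1=h+V+L$ and $\Phi_2=h+V+U+K$. Both are always nonnegative. If none of (ii)–(iv) holds, then $L\le\Phi_1\le10L$ and $K\le\Phi_2\le3K$, by (3) and Jensen's inequality.

At a cell that is neither finished nor dropped, let $w$ be the unit normal of $s$ in the coordinates of step 1. Let $S$ be the final set of the peeling. Use the first case that applies.

*Case 1: the wide sources along some candidate $v$ have weight above $1/10$.* Take the slabs along $v$. The slabs beyond $\pm10$ have mass at most $1/100$ under $\mathbf a$, and at least $1/8$ under $\mathbf q_i$ for wide $i$. By Pinsker's inequality, the two divergences in (7) add up to at least $1/100$ for each such $i$. So the mean of $\Phi_2$ falls by at least $10^{-3}$.

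*Case 2: $\pi_0(S)<3/4$.* Take the peeling partition. By Lemma 4, the mean of $\Phi_1$ falls by at least $1/50$.

*Case 3: $\sigma_S^2\le\sigma_C^2/4$.* Take the peeling partition. The ratio $z=e^{V(\text{child})-V(C)}$ has mean at most 1. It is at most $5/8$ on $S$, because $C$ is not thin. We have $\ln z\le z-1$ always, and $\ln z\le z-1.09$ for $z\le5/8$. So the mean of $\Phi_1$ falls by at least $1/50$.

*Case 4: $S$ is Gaussian-like.* Take the peeling partition. Leaving out the finished child $S$ lowers the weighted sum of $\Phi_1$ by at least $3L/4$.

*Case 5: none of the above.* Under $\pi_0(\cdot\mid S)$, some cumulant of $w\cdot x$ of order $3\le n\le N$ exceeds $(n-1)!(2N)^{-n}$ in absolute value, and the spread is at most $N^{23}$. By (S3), some candidate has $\gamma=v\cdot w$ with $|\gamma|\ge N^{-100}$. Take the slabs along $v$.

Under $\pi_0$, the function $w\cdot x-\gamma\,v\cdot x$ has second moment $1-\gamma^2$. Replacing $v\cdot x$ by the endpoint of its slab shows that the slabs $C'$ which are not outer satisfy

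$$\sum_{C'}\pi_0(C')\,\sigma_{C'}^2\le\big(\sqrt{1-\gamma^2}+N^{-201}\big)^2\sigma_C^2\le(1-\gamma^2/4)\,\sigma_C^2 .$$

By Jensen's inequality, the weighted sum of $V$ over these slabs is at most $V(C)-N^{-200}/8$. The same decrease holds for $\Phi_2$, since $h+U+K\ge0$.

It remains to bound the mass dropped for each reason by $e^{-L}$.

(i) Outer parts take a fraction at most $de^{-2L}$ at each of $D$ levels.

(ii) The tree has at most $W^D$ leaves.

(iii) By the law of total variance, $\sum\hat P(C)\sigma_C^2\le1$ over the leaves.

(iv) For each $i$, the sum of $\mu_i(\bar C)W^{-g(C)}$ over the leaves never increases as the tree grows. So these cells have total mass at most $MW^{L^3}e^{-K}$.

(v) Sum $\hat P(C)\Phi_1(C)(1+\frac1{500L})^{g(C)}$ over the leaves that are neither finished nor outer. This sum starts at no more than $10L$. Cases 1 and 5 do not raise it. Neither do Cases 2–4, since $1/50\ge\Phi_1/(500L)$. So the mass in (v) is at most $10(1+\frac1{500L})^{-L^3}$.

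(vi) Sum $\hat P(C)\Phi_2(C)4^{-g(C)}$ over the cells of a given depth that are not finished and meet none of (i)–(v). A peeling partition multiplies a cell's contribution by at most $3/4$. A slab partition multiplies it by at most $1-N^{-203}$. So the mass in (vi) is at most $3\cdot4^{L^3}e^{-N}$. ∎

### A.5 Sandwiching

**Lemma 6** *Let $Y$ be bounded, with mean 0 and variance 1, and satisfy (6). For every $t$ there are polynomials of degree at most $N$ with $p^-\le1[y>t]\le p^+$ on $\mathbb R$ and*

$$\mathbb E(p^+-p^-)(Y)\le\Pr(Y>t)/L+e^{-L}.$$

*Proof.* Put $B=8\sqrt N$, $\omega=L^{-3}$, $\zeta=e^{-2L}$ and $r(y)=(2y/B)^N$.

By Jackson's theorem, a ramp from $1/4$ to $3/4$ of width $\omega$ is approximated within $1/8$ on $[-B,B]$ in degree $O(B/\omega)$. Compose the approximation with the polynomial $z\mapsto\Pr(\mathrm{Bin}(64L,z)>32L)$. The result has degree $O(L^9)\le N$. On $[-B,B]$ it lies in $[0,1]$, and off the ramp it is within $\zeta$ of the step function. For $|y|>B$, Chebyshev's growth bound makes it at most $r(y)$ in absolute value.

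Let $q^+$ use the ramp $[t-\omega,t]$ and $q^-$ the ramp $[t,t+\omega]$. Put $p^\pm=q^\pm\pm(\zeta+2r)$. These polynomials sandwich the step, and

$$|p^\pm(y)-1[y>t]|\le1[|y-t|\le\omega]+2\zeta+4r(y).\tag{8}$$

Write $\exp(\sum_{n=3}^N\kappa_nz^n/n!)=\sum_j c_jz^j$. By (6), $|c_j|\le N^{-j}$. Let $\phi=\sum_{j\le N}c_j\mathrm{He}_j$, where $\mathrm{He}_j$ are the monic Hermite polynomials, and let $\xi$ be a standard Gaussian. Since $\mathbb Ee^{z\xi}\mathrm{He}_j(\xi)=z^je^{z^2/2}$, we have

$$\mathbb Ep(Y)=\mathbb E\,p(\xi)\phi(\xi)\quad\text{whenever }\deg p\le N.$$

From $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$ we get $\frac12\le\phi\le\frac32$ on $|y|\le\sqrt N$. We also get $|\phi(y)|\le(N+1)e^{|y|}$ everywhere, so $\|\phi(\xi)\|_2\le8N$. Moreover $\|r(\xi)\|_2\le2^{-N}$.

Let $\chi=\Pr(|\xi-t|\le\omega)$ and $\psi=\Pr(\xi>t)$. By (8) and Cauchy–Schwarz,

$$\mathbb E(p^+-p^-)(Y)\le3\chi+e^{-3L/2},\qquad \Pr(Y>t)\ge\mathbb Ep^-(Y)\ge\tfrac12\psi-\tfrac32\chi-e^{-3L/2}.$$

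Finally $\chi\le O(\omega L)\psi+e^{-2L}$, by the Mills ratio when $t\le L$ and directly when $t>L$. Since $\omega L=L^{-2}$, the claim follows. ∎

*Proof of the Proposition.* Constant $s_j$ are trivial. Otherwise define $G^\pm$ cell by cell on the partition of Lemma 5. On Gaussian-like cells use Lemma 6.

On any other thin cell, let $\bar s$ be the mean of $s$. If $|\bar s|>e^{-2L}$, use $1[\bar s>0]\pm((s-\bar s)/\bar s)^2$. This is a sandwich with mean gap at most $2e^{-2L}$. On all remaining cells use $G^-=0$ and $G^+=1$.

By Chebyshev's inequality, the thin cells with $|\bar s|\le e^{-2L}$ have total mass at most $2\hat P(|s|\le2e^{-2L})$. By (S2) and the covariance condition, $s$ has variance at least $e^{-L}/M$ under every $\mu_i$. So (F1) and (S1) bound this mass by $e^{-L}$.

The total gap is at most $\hat P(s>0)/L+9e^{-L}$. ∎

### A.6 Proofs of the theorems

*Proof of Theorem 1.* Minimizing (2) is a linear program, and the whole algorithm takes time $\exp(N^{O(1)})$.

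If $\theta$ is uniform in $(0,1)$, the expected empirical error of "reject when $G>\theta$" is at most the empirical value of (2). The chosen threshold does at least as well. The description length of the output does not depend on the sample size. So by (F5), empirical and true error rates differ by at most $e^{-L}$, with probability at least $1-e^{-L}$. The same holds for the rates of a fixed linear cascade and of its layers.

Fix a linear cascade within $\epsilon/2$ of the infimum, and take $G=\sum_jG_j^+$. Then $G\ge0$ everywhere and $G\ge1$ outside $\Omega$. So the empirical value of (2) is at most $(1+1/L)a\alpha+b\beta+2ke^{-L/2}$. The choice of $L$ completes the proof. ∎

*Proof of Theorem 2.* Fix a linear cascade. We prove the bound against it; running with $3\epsilon/4$ in the accuracy parameters, with $T$ unchanged, is discussed at the end.

When the negatives are the covered class, take $G=G_j^-$ in (2). We have $\max(G,0)\le1[s_j>0]$ and $1-G\ge0$. So the preceding argument shows that the rejected set $A$ satisfies

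$$bQ(A)-aP(A)\ge\max_j\big[\tfrac12bQ(s_j>0)-aP(s_j>0)\big]-2e^{-L/2}.\tag{9}$$

While training continues, $Q(R)\ge\epsilon/16$. So $Q(\cdot\mid R)$ is $\lceil16/\epsilon\rceil M$-covered, and fresh samples from it can be drawn by rejection. Estimate $Q(R)$ and run Figure 1 to sufficiently small inverse polynomial accuracy. By (9), the new layer has gain at least

$$\max_j\big[\tfrac12\lambda_tQ(R\cap\{s_j>0\})-P(s_j>0)\big]-\tau .$$

Every kept layer has gain at least $\tau$. So there are at most $1/(\epsilon\tau)$ layers, and a union bound makes all calls and estimates succeed.

Let $e_t=Q(R\setminus\Omega)$ at the end of phase $t$. The discarded layer has gain below $3\tau$. Summing the resulting inequalities over $j$ gives

$$\lambda_te_t\le2\alpha+8k\tau.\tag{10}$$

Let $x_t$ and $y_t$ be the masses of negatives removed in phase $t$ outside and inside $\Omega$. Kept layers have positive gain, so $FRR\le\sum_t\lambda_t(x_t+y_t)$. We have $a\lambda_t\le b$ and $a\lambda_0x_0\le\epsilon/4$. For $t\ge1$, (10) gives

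$$\lambda_tx_t\le2\lambda_{t-1}e_{t-1}\le4\alpha+16k\tau.$$

The final FAR is $\beta-\sum_ty_t+Q(R\setminus\Omega)$. After an early stop, $bQ(R\setminus\Omega)\le3\epsilon/16$. Otherwise it is at most $2a\alpha+8k\tau$, by (10) with $t=T$. Adding up,

$$\mathcal E(H)\le b\beta+(4T+2)a\alpha+(16T+8)k\tau+\tfrac7{16}\epsilon\le b\beta+(4\log_2(1/\epsilon)+14)a\alpha+\tfrac{15}{16}\epsilon.$$

No change of accuracy is therefore needed: it suffices to fix the cascade within $\epsilon/16$ of the infimum. ∎

*Proof of the Corollary.* For part 1, apply the relevant theorem with $\alpha=0$, $b=\epsilon/4$, accuracy $\epsilon^2/4$ and, in Theorem 1, $\eta=1/4$. Then $a\,FRR+b\,FAR\le b\beta+\epsilon^2/4$. As in [12], this bounds the FRR by $(b+\epsilon^2/4)/a\le\epsilon$. It also gives $FAR\le\beta+\epsilon$.

For part 2, first estimate the class probabilities. Either a constant classifier has error at most $\epsilon$, or both classes have probability at least $\epsilon/2$. In the second case the positives are $\lceil2/\epsilon\rceil M$-covered, and part 1 applies with $\beta=0$. ∎
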